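\documentclass[12pt]{article}
\usepackage{natbib,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lse}{LEA}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vf}{\boldsymbol{f}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vbeta}{\boldsymbol{\beta}}
\newcommand{\mA}{{\mathsf A}}
\newcommand{\mB}{{\mathsf B}}
\newcommand{\mF}{{\mathsf F}}
\newcommand{\mI}{{\mathsf I}}
\newcommand{\mJ}{{\mathsf J}}
\newcommand{\dif}{\,{\rm d}}

\begin{document}

\begin{center}
{\large\bf The Efficiency and the Limiting Form of Maximin Designs\\ for Multivariate Generalized Linear Models}
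\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Maximin efficient designs protect an experiment against uncertainty in the coefficients, the predictor and the link of a generalized linear model.
With several continuous factors they are found numerically, and little is known about their efficiency or their form.
We study both questions for hierarchical polynomial predictors on the $d$-dimensional cube, when the coefficients range over a box of size $R$.
Let $s$ be the number of factors that have a quadratic term.
Up to logarithmic factors, the maximin $\Phi_p$-efficiency is $R^{-\max(1,s/2)}$ for the logit link, $R^{-\max(1,s)}$ for the probit link and $R^{-s/2}$ for Poisson regression, whatever the criterion, the degree and the interactions.
One explicit design attains all these rates.
When $s=d$ it is the product arcsine law, and no logarithmic factor occurs.
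We also solve the maximin D-efficiency problem asymptotically, including the constant, for the two standard predictors.
For first-order binary regression with a common bound on the slopes, the maximin design converges to the uniform distribution on the edges of the cube.
For second-order Poisson, probit ($d\ge2$) and logistic ($d\ge3$) regression, it converges to a density given by a determinant maximization.
\end{quotation}

\section{Introduction}\label{sec:intro}

The information matrix of a generalized linear model (GLM) depends on the link function, the linear predictor and the regression coefficients, and none of them need be known when the experiment is planned.
Locally optimal designs take all three as given. They are available in closed form for several multivariate models \citep{russell2009,yang2011}.
Compromise designs and clustered designs aim at good average performance over many specifications \citep{woods2006,dror2006}.
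Maximin designs aim at the best worst-case efficiency \citep{dette1997}; see \citet{sitter1992} and \citet{king2000} for worst-case designs with one factor, and \citet{atkinson2015} for a review.
\citet{li2020} made the maximin approach computationally practical for multivariate GLMs.
Their Mm-$\Phi_p$ design minimizes a log-sum-exp approximation of the worst case over a finite list of models.
The first problem they leave open is how to proceed when little is known about the model.

That problem requires knowing what a maximin design can achieve over a wide class of models, and which design achieves it.
The existing theory is mostly confined to one dimension.
For one nonlinear parameter in an interval of length $B$, measured on a suitable scale, \citet{braess2007} construct designs whose D-efficiency is at least of order $1/B$. They use these to show that the support of the maximin design grows without bound.
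The recent robustness study of \citet{idais2026} also concerns a single factor.
For two-level factors, \citet{yang2016} study the robustness of the uniform factorial design.
With $d$ continuous factors, the uniform design guarantees efficiency of order $R^{-d}$ for a logistic model with coefficients of size $R$.
We know of no earlier result that gives the optimal order, or the form of the maximin design, in this setting.

In this work, we answer these questions for polynomial predictors on the cube.
First, we find the exponent of the maximin $\Phi_p$-efficiency for every hierarchical predictor under the logit, probit and log links.
It depends on the predictor only through the number of factors with a quadratic term.
Factors that enter linearly, interactions of any order and further powers of a factor leave it unchanged.
Second, we give one design that attains these exponents for all the links and criteria at once, and that needs no optimization.
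Third, for first-order and second-order predictors we find the asymptotic constant of the maximin D-efficiency and the unique limit of the maximin designs.
Finally, we show that the Mm-$\Phi_p$ design on a fine grid of coefficients is asymptotically maximin, so these results describe it too.

The main idea is the following.
For large coefficients, the information is concentrated near a level surface of the predictor.
It is not enough for a design to put mass there. The mass must also detect every polynomial in the model, although the surface may be singular and the polynomial may be far larger off the surface than on it.
We rescale the factors until the predictor is close to a polynomial that is affine in each variable.
Through every point of a level surface of such a polynomial there is a plane section that consists of real lines.
The maximum principle on that section moves the problem to a regular real point of the surface.

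The rest of the article proceeds as follows.
Section \ref{sec:rate} gives the rate of the maximin efficiency and a design that attains it.
Section \ref{sec:limit} identifies the limiting designs.
Section \ref{sec:examples} applies the results to three examples, and Section \ref{sec:discussion} discusses what remains open.
The proofs are collected in the Appendix.

\section{The Maximin $\Phi_p$-Efficiency and Its Rate}\label{sec:rate}

Let $\Omega=[-1,1]^d$, and let $\vg=[g_1,\dots,g_l]^\top$ be a vector of distinct monomials that includes $g_1=1$ and $x_1,\dots,x_d$.
We assume that $\vg$ is \emph{hierarchical}: every monomial that divides an entry of $\vg$ is also an entry.
Let $V$ be the span of $\vg$.
A factor $x_i$ is \emph{curved} if $x_i^2$ is an entry of $\vg$, and we number the factors so that $x_1,\dots,x_s$ are the curved ones.
Every member of $V$ is then affine in each of $x_{s+1},\dots,x_d$.

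A model $M=(h,\vg,\vbeta)$ has link $h$ and predictor $\eta=\vbeta^\top\vg$.
A design $\xi$ is a probability measure on $\Omega$, and its information matrix is
\[
\mI(\xi,M)=\int w(\eta(\vx))\,\vg(\vx)\vg^\top(\vx)\dif\xi(\vx).
\]
Table \ref{tab:links} lists the weight $w$ for the three usual binary links and for Poisson regression.
Each binary weight is positive, is monotone near $+\infty$ and near $-\infty$, and is $O(e^{-|t|})$.

\begin{table}[ht]
\centering
\caption{Links, weights and the scales $T$ and $S$ of Theorem \ref{thm:rate}. Here $F$ is the standard normal distribution function.}\label{tab:links}
\begin{tabular}{|lcccc|}\hline
Link & $w(t)$ & $(\ln w)'(t)$ & $T$ & $S$\\\hline
Logit & $e^t/(1+e^t)^2$ & $O(1)$ & $R$ & $R$\\
Probit & $F'(t)^2/[F(t)(1-F(t))]$ & $-t+O(1)$ & $R$ & $R^2$\\
Complementary log-log & $e^{2t}/(\exp(e^t)-1)$ & $-e^t+O(1)$ & $R$ & $Re^{2r_1R}$\\
Log (Poisson) & $e^t$ & $1$ & $1$ & $R$\\\hline
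\end{tabular}
\end{table}

\subsection{The Model Class and the Criterion}

Fix positive numbers $r_1,\dots,r_l$ with $r_1>r_2+\dots+r_l$.
For a given link and $R\ge3$, let
\[
\mathcal M_R=\{(h,\vg,\vbeta):\ |\beta_j|\le r_jR,\ j=1,\dots,l\}.
\]
The condition on $r_1$ lets the intercept place the surface $\eta=0$ anywhere in $\Omega$. It also gives $|\eta|\le2r_1R$.

Suppose that $\vf(\vbeta)\in\reals^q$ is of interest and that its Jacobian $\mB$ has rank $q$. Put $\mF=\mB\,\mI(\xi,M)^{-1}\mB^\top$.
The criterion of \citet{kiefer1974} is $\Phi_p(\xi,M)=(q^{-1}\tr\mF^p)^{1/p}$, with $\Phi_0=|\mF|^{1/q}$ and $\Phi_\infty=\lambda_{\max}(\mF)$.
We set $\Phi_p=\infty$ for singular designs.
The efficiency and the maximin efficiency are
\[
\eff_p(\xi,M)=\frac{\inf_{\xi'}\Phi_p(\xi',M)}{\Phi_p(\xi,M)},\qquad
E_p(R)=\sup_\xi\ \inf_{M\in\mathcal M_R}\eff_p(\xi,M).
\]
Since $\mathcal M_R$ is compact, $E_p(R)$ is unchanged if only finitely supported designs are allowed.
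Designs $\xi_R$ are \emph{asymptotically maximin} if their worst efficiency over $\mathcal M_R$ is $(1+o(1))E_p(R)$ as $R\to\infty$.

\subsection{One Design for All Links, Predictors and Criteria}

For $0<\alpha\le1/2$, let $\zeta_\alpha$ be the design with density proportional to
\[
\prod_{i\le s}(1-x_i^2)^{-1/2}\prod_{i>s}(1-x_i^2)^{\alpha-1}.
\]
Thus the factors are independent, the curved ones follow the arcsine law, and the others are pushed further towards $\pm1$.
Define
\begin{equation}\label{eq:design}
\xi^*_R=\tfrac13\left(\zeta_{1/(2d)}+\zeta_{1/(2\ln R)}+\zeta_{1/R}\right).
\end{equation}

\begin{thm}[Rate of the Maximin Efficiency]\label{thm:rate}
There are constants $c,C>0$, depending only on $\vg$ and $r_1,\dots,r_l$, such that the following hold for all $R\ge3$ and each link in Table \ref{tab:links}.
\begin{enumerate}
\item For every $M\in\mathcal M_R$ and every design $\xi$,
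\begin{equation}\label{eq:loewner}
\mI(\xi^*_R,M)\ \succeq\ \frac{c}{T+S^{s/2}(\ln S)^{d-s}}\ \mI(\xi,M).
\end{equation}
\item For every $p\in[0,\infty]$ and every $\vf$,
\begin{equation}\label{eq:rate}
\frac{c}{T+S^{s/2}(\ln S)^{d-s}}\ \le\ E_p(R)\ \le\ \frac{C}{T+S^{s/2}}.
\end{equation}
For the complementary log-log link, $S$ is replaced by $e^{cR}$ in the upper bound.
\end{enumerate}
\end{thm}

Table \ref{tab:rates} displays the resulting orders.
The two terms in \eqref{eq:rate} come from two kinds of models.
In the first kind, a binary response changes quickly across a surface, and there are about $T$ disjoint positions for that surface.
In the second kind, the information is concentrated at an extremum of the predictor in the curved factors, and there are about $S^{s/2}$ disjoint positions for the extremum.
The theorem says that, up to the logarithm, no other feature of a polynomial costs more than these two.

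\begin{table}[ht]
\centering
\caption{Order of $E_p(R)$ for a predictor with $s$ curved factors out of $d$.}\label{tab:rates}
\begin{tabular}{|lcc|}\hline
Link & Order, up to $(\ln R)^{d-s}$ & The order is exact if\\\hline
Logit & $R^{-\max(1,s/2)}$ & $s\le1$ or $s=d$\\
Probit & $R^{-\max(1,s)}$ & $s=0$ or $s=d$\\
Log (Poisson) & $R^{-s/2}$ & $s=d$\\\hline
\end{tabular}
\end{table}

Inequality \eqref{eq:loewner} passes to principal submatrices, so it also holds for every predictor obtained by deleting terms of $\vg$.
Hence $\xi_R^*$ covers uncertainty in the coefficients, the predictor and the link together.
When $s=d$, it is the product arcsine law and does not even depend on $R$.
The arcsine law is familiar as the limit of D-optimal designs for polynomial regression of growing degree \citep{kiefer1976}. Here the degree is fixed.
For the logit and log links we note in the Appendix that the uniform design has worst-case efficiency $O(R^{-d})$, and that the factor in \eqref{eq:loewner}, logarithm included, is of the best possible order when $x_{s+1}\cdots x_d$ is an entry of $\vg$.

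The links differ much more than their similar shapes suggest.
For $s=d\ge2$, the order for the probit link is the square of the order for the logit link.
For the complementary log-log link, one curved factor already makes the maximin efficiency exponentially small.
These losses come from models whose response probability is close to 0 or 1 throughout $\Omega$.

\subsection{Connection to the Mm-$\Phi_p$ Design}

For a finite set $\mathcal M'$ of $m$ models, the Mm-$\Phi_p$ design of \citet{li2020} minimizes
\[
\lse(\xi,\mathcal M')=\ln\sum_{M\in\mathcal M'}\exp\{1/\eff_p(\xi,M)\}.
\]
This exceeds the reciprocal of the worst efficiency over $\mathcal M'$ by at most $\ln m$.
By Theorem \ref{thm:rate}, the excess is negligible on a wide class, even when the grid is very fine.

\begin{cor}[Asymptotic Optimality of the Mm-$\Phi_p$ Design]\label{cor:mm}
Let $\vf(\vbeta)=\vbeta$. Let the link be logit or probit, or log with $s\ge1$.
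Let $\mathcal M'$ consist of the models in $\mathcal M_R$ with $\vbeta\in R^{-2}\mathbb Z^l$.
Then the Mm-$\Phi_p$ designs for $\mathcal M'$ are asymptotically maximin over the whole class $\mathcal M_R$.
\end{cor}

\section{The Limiting Form of the Maximin Design}\label{sec:limit}

This section concerns D-efficiency for the full vector of coefficients, so $p=0$ and $\vf(\vbeta)=\vbeta$.

\subsection{First-Order Predictors}

For a binary link and a measure $\nu$ on $\reals$, put $\mu_k=\int t^kw(t)\dif\nu(t)$ and $\Delta(\nu)=\mu_0^{d-1}(\mu_0\mu_2-\mu_1^2)$. Define
\[
\kappa_h=\left(\frac{\Delta(\text{Lebesgue measure})}{\sup_\nu\Delta(\nu)}\right)^{1/(d+1)},
\]
where the supremum is over probability measures.

\begin{thm}[First-Order Limit]\label{thm:first}
Let $\vg=[1,x_1,\dots,x_d]^\top$ and $r_2=\dots=r_l=1$. Let $h$ be the logit, probit or complementary log-log link. Then
\[
E_0(R)=\frac{\kappa_h+o(1)}{2^dR}.
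\]
Every sequence of asymptotically maximin designs converges weakly to the uniform distribution on the edges of $\Omega$.
Both statements remain true when the link ranges over any subset of the three, with $\kappa_h$ replaced by its minimum over that subset.
\end{thm}

The link therefore affects the constant but not the limiting design.
For the logit link, the supremum of $\Delta$ is attained by a symmetric two-point measure \citep{yang2011}, so that
$\kappa_h^{d+1}=\pi^2/\{3\max_tt^2w(t)^{d+1}\}$.
This gives $\kappa_h\approx8.10$, $7.40$ and $6.84$ for $d=1,2,3$.
The factor $2^{-d}$ comes from the least favorable models, whose surface $\eta=0$ cuts off a single vertex of the cube.

\subsection{Second-Order Predictors}

Now let $\vg$ contain all monomials of degree at most two.
Write $q_{\mA,\vz}(\vx)=(\vx-\vz)^\top\mA(\vx-\vz)$ for $\mA\succeq0$ and $\vz\in\Omega$.
A coefficient of a polynomial is \emph{admissible} if its absolute value is at most the corresponding $r_j$.
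For the logit and log links, define
\[
\psi(\vz)=\max\{|\mA|^{1/2}:\ \text{the nonconstant coefficients of $q_{\mA,\vz}$ are admissible}\}.
\]
For the probit link, define
\[
\psi(\vz)=\max\{|a\mA|^{1/2}:\ a\ge0,\ \text{all coefficients of $a+q_{\mA,\vz}$ are admissible}\}.
\]
Thus $\psi(\vz)$ measures how narrow a peak of information at $\vz$ can be.

The possible shapes of such a peak are $W_{-\infty}(\vu)=e^{-|\vu|^2}$ and, with $w$ the logit weight, $W_b(\vu)=w(b-|\vu|^2)/w(b)$ for $b\in\reals$. Put
\[
\mJ_b=\int_{\reals^d}W_b\,\vg\vg^\top\dif\vu,\qquad
D_b=\sup_\nu\Big|\int_{\reals^d}W_b\,\vg\vg^\top\dif\nu\Big|,\qquad
\gamma(b)=(|\mJ_b|/D_b)^{1/l},
\]
where $\nu$ ranges over probability measures.
Let $\gamma_h=\inf_{-\infty\le b<\infty}\gamma(b)$ for the logit link, and $\gamma_h=\gamma(-\infty)$ for the probit and log links.

\begin{thm}[Second-Order Limit]\label{thm:second}
Let $\vg$ be the full second-order basis. Let the link be log with $d\ge1$, probit with $d\ge2$, or logit with $d\ge3$. Then $\gamma_h>0$ and
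\[
E_0(R)=\frac{\gamma_h+o(1)}{S^{d/2}\int_\Omega\psi(\vz)\dif\vz}.
\]
Every sequence of asymptotically maximin designs converges weakly to the design with density $\psi/\int_\Omega\psi$.
\end{thm}

For instance, suppose that $r_j=1$ for the squared terms and $r_j\ge2$ for the linear terms.
For the logit and log links, Hadamard's inequality then gives $\psi\equiv1$, with the maximum at the identity matrix.
The limiting design is uniform on the whole cube, whereas for a first-order predictor it is uniform on the edges.

In both theorems the limit need not itself be asymptotically maximin.
A vanishing fraction of the mass is used to protect against models whose information lies at the boundary.
The proofs give this correction explicitly.

\section{Examples}\label{sec:examples}

We take the links and predictors of three examples in \citet{li2020}, and let the coefficients range over the boxes of Section \ref{sec:rate}.

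\subsection{Model Uncertainty}

\emph{Example 1.} Let $d=2$. The link is logit or probit, and the predictor is first-order, first-order with interaction, or second-order.
By Theorem \ref{thm:rate}, five of the six combinations have maximin efficiency of exact order $R^{-1}$. The second-order probit model has exact order $R^{-2}$.
Spending a fraction $R^{-1/2}$ of the runs on the designs \eqref{eq:design} for the first five gives each of them efficiency at least of order $R^{-3/2}$.
Hence the sixth combination alone determines the limit of the maximin D-efficient design, which is given by Theorem \ref{thm:second}.

\subsection{Uncertain Regression Coefficients}

\emph{Example 2.} For quadratic logistic regression in one factor, $E_p(R)$ has exact order $R^{-1}$ for every $p$, and the arcsine law attains it.
The same is true for every higher degree.
Thus the maximin A- and D-efficiencies stay within a constant factor of each other however wide the class becomes.

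\subsection{Potato Packing Example}

\emph{Example 3.} This experiment of \citet{woods2006} has $d=3$ and the logit link.
The first-order predictor and the predictor with interactions both have exact order $R^{-1}$. The second-order predictor has exact order $R^{-3/2}$.
If only the first-order predictor is considered, with slopes bounded by $R$, then $RE_0(R)\to\kappa_h/8\approx0.86$ and the limiting design is uniform on the twelve edges.
If all three predictors are considered, the argument of Example 1 shows that the limiting design has the density of Theorem \ref{thm:second}.

\section{Discussion}\label{sec:discussion}

We have found the exponent of the maximin efficiency for hierarchical polynomial predictors on the cube under the logit, probit and log links, together with one design that attains it.
For first-order and second-order predictors we have also found the asymptotic constant and the limiting design.

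Several questions remain.
First, outside the cases in the last column of Table \ref{tab:rates}, we have not determined the power of $\ln R$ in $E_p(R)$.
For the complementary log-log link, we have not determined the exponential rate when $s\ge1$, or the exponent when $s=0$ and interactions are present.
Second, the limiting design is open for other predictors, including second-order logistic regression with $d\le2$, and for $p>0$.
Third, the constants in Theorem \ref{thm:rate} are not explicit. Theorem \ref{thm:first} shows that they can deteriorate exponentially in $d$, and we have not studied how large $R$ must be for the limits to be accurate.

\section{Appendix}

The letters $c$ and $C$ denote positive constants that may change from line to line.
For a polynomial $P$, $\|P\|$ is the sum of the absolute values of its coefficients.
A polynomial is \emph{multi-affine} if it has degree at most one in each variable.
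Polynomials have real coefficients throughout.

We write $\xi_M$ for a locally D-optimal design.
The theorem of \citet{kiefer1960} states that $w(\eta)\vg^\top\mI(\xi_M,M)^{-1}\vg\le l$ on $\Omega$, with equality on the support of $\xi_M$. In particular,
\begin{equation}\label{eq:kw}
\max_\Omega w(\eta)Q^2\le l\int w(\eta)Q^2\dif\xi_M\qquad(Q\in V).
\end{equation}

Lemma \ref{lem:montel} is a qualitative form of known inequalities for algebraic functions \citep{brudnyi1997,roytwarf1997}. We include a short proof.

\begin{lem}\label{lem:montel}
Let $D\subset\mathbb C$ be a domain, $K\subset D$ a compact set, and $I\subset D$ a compact real interval of positive length. For each $k$ there is a constant $C$ with the following property.
Suppose that $P\not\equiv0$ and $Q$ are polynomials of degree at most $k$ in two variables, and that $v$ is holomorphic on $D$ with $P(u,v(u))\equiv0$.
Then $H(u)=Q(u,v(u))$ satisfies $\max_K|H|^2\le C\int_I|H|^2$.
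\end{lem}

\begin{proof}
The graph of $v$ lies on one irreducible component of $\{P=0\}$.
By B\'ezout's theorem, $H$ is constant or takes each value at no more than $k^2$ points.

If the lemma fails, there are nonconstant such functions $H_j$ with $\max_K|H_j|=1$ and $\int_I|H_j|^2\to0$.
Pass to a subsequence along which $H_j\to0$ almost everywhere on $I$, and along which the at most $2k^2$ points where $H_j\in\{0,1\}$ converge on the Riemann sphere. Let $N$ be the finite set of their limits.
By Montel's theorem on functions omitting two values, a further subsequence converges locally uniformly on $D\setminus N$, either to a holomorphic function or to $\infty$.
The limit vanishes almost everywhere on $I$, so it is identically zero.
The maximum principle on small discs around the points of $N\cap D$ now gives $H_j\to0$ uniformly on $K$, a contradiction.
\end{proof}

\begin{lem}\label{lem:regular}
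Given $n$, $k$ and $a>0$, there is $c>0$ with the following property.
Let $P,Q$ have degree at most $k$ in $n$ variables, with $\|P\|\le2$.
Let $\vx_0\in[-1/2,1/2]^n$ satisfy $P(\vx_0)=0$ and $|\nabla P(\vx_0)|\ge a$.
Then, for $0<\delta\le1$,
\[
\int_{[-1,1]^n\cap\{0\le P\le\delta\}}Q^2\dif\vx\ \ge\ c\,\delta\,Q(\vx_0)^2.
\]
\end{lem}

\begin{proof}
We may assume that $|\partial_1P(\vx_0)|\ge a/\sqrt n$.
The derivatives of $P$ are uniformly bounded on the complex unit polydisc.
By the inverse function theorem, there is $r=r(n,k,a)\in(0,1]$ such that the map
\[
\vx\mapsto(P(\vx),\,x_2-x_{02},\dots,\,x_n-x_{0n})
\]
has a holomorphic inverse $\Psi$ on the polydisc of radius $2r$, with $\Psi(0)=\vx_0$, that sends real points into $[-1,1]^n$.

Let $U=[0,r\delta]\times[0,r]^{n-1}$ and $\vv\in U$.
For $|u|<2$, the pair $(u,\Psi_1(u\vv))$ is a zero of the polynomial
\[
(u,y)\mapsto P(y,\,x_{02}+uv_2,\dots,\,x_{0n}+uv_n)-uv_1,
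\]
which is not identically zero because $\partial_1P(\vx_0)\ne0$.
Lemma \ref{lem:montel} gives $Q(\vx_0)^2\le C\int_{1/2}^1Q(\Psi(u\vv))^2\dif u$.
Integrate over $\vv\in U$. Since $uU\subset U$ and $u\ge1/2$,
\[
r^n\delta\,Q(\vx_0)^2\le C\int_UQ(\Psi(\vv))^2\dif\vv=C\int_{\Psi(U)}Q^2\,|\partial_1P|\dif\vx.
\]
On $\Psi(U)$ we have $0\le P\le\delta$ and $|\partial_1P|\le C$, which proves the lemma.
\end{proof}

The next lemma removes the condition on the gradient for polynomials that are nearly multi-affine.

\begin{lem}\label{lem:multi}
Given $k\ge n$, there are $\theta\in(0,1)$ and $c>0$ with the following property.
Let $P,Q$ have degree at most $k$ in $n$ variables, with $P(0)=0$.
Suppose that $\|P-P_0\|\le\theta$ for some multi-affine $P_0$ with $P_0(0)=0$ and $\|P_0\|=1$.
Then, for $0<\delta\le1$,
\[
\int_{[-1,1]^n\cap\{0\le P\le\delta\}}Q^2\dif\vx\ \ge\ c\,\delta\,Q(0)^2.
\]
\end{lem}

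\begin{proof}
The set of such $P_0$ is compact. It is therefore enough to fix $P_0$ and find $\theta$ and $c$ that depend on it.

Choose a nonzero term of $P_0$ of least degree. After renumbering, it is $a\,x_1\cdots x_m$ with $m\ge1$.
Every other term contains one of $x_{m+1},\dots,x_n$.
Put $\epsilon=1/(10m)$ and
\[
\Pi(u,v)=\epsilon\,(v-u,\,v-2u,\dots,\,v-mu,\,0,\dots,0).
\]
Then $P_0(\Pi(u,v))=a\epsilon^m\prod_{i=1}^m(v-iu)$.
If $\theta$ is small, Rouch\'e's theorem gives two facts about the polynomial $v\mapsto P(\Pi(u,v))$.
\begin{enumerate}
\item For $|u|<2$, it has exactly $m$ roots in $|v|<3m$, counted with multiplicity, and none on $|v|=3m$.
\item For $1/2<|u|<2$, there is one simple root $v_i(u)$ in each of the disjoint discs $|v-iu|<1/4$, where $i=1,\dots,m$.
\end{enumerate}
Each $v_i$ is holomorphic on the annulus. It is real for real $u$, because its disc is invariant under conjugation.
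As $\theta\to0$, $v_i(u)-iu\to0$ uniformly. So for small $\theta$, the derivative in $v$ at these roots is bounded away from zero.

Put $H_i(u)=Q(\Pi(u,v_i(u)))$ and $L=\max_i\max_{|u|=1}|H_i(u)|$.
For $|u|<2$, let $e_j(u)$ be the $j$th elementary symmetric function of the $m$ values of $Q(\Pi(u,\cdot))$ at the roots in $|v|<3m$.
The power sums of these values are contour integrals over $|v|=3m$, so the $e_j$ are holomorphic.
The maximum principle gives $|e_j(0)|\le(mL)^j$.
Since $P(0)=0$, the number $Q(0)$ is a root of $y^m-e_1(0)y^{m-1}+\dots+(-1)^me_m(0)$. Hence $|Q(0)|\le2mL$.

By Lemma \ref{lem:montel} on the annulus, there are an index $i$ and a real $u\in[3/4,1]$ with $|H_i(u)|\ge cL$.
The real point $\vx_0=\Pi(u,v_i(u))$ lies in $[-1/2,1/2]^n$ and satisfies
\[
P(\vx_0)=0,\qquad|\nabla P(\vx_0)|\ge c,\qquad|Q(\vx_0)|\ge c|Q(0)|.
\]
Lemma \ref{lem:regular} completes the proof.
\end{proof}

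\begin{lem}\label{lem:key}
Let $P,Q\in V$ with $\|P\|\le1$, let $\vx_0\in\Omega$, and let $0<\delta_1\le\delta_2\le1$. Put
\[
Z=\{\vx\in\Omega:\ -\delta_1\le P(\vx)-P(\vx_0)\le\delta_2\}.
\]
There is $\rho\in[c\delta_1^{1/2},1]$ such that, for every $\alpha\in(0,1/2]$,
\begin{equation}\label{eq:key}
\int_ZQ^2\dif\zeta_\alpha\ \ge\ c\,\rho^s(\alpha\rho^{2\alpha})^{d-s}\min(1,\delta_2/\rho^2)\,Q(\vx_0)^2.
\end{equation}
If $s=d$, then \eqref{eq:key} also holds with $Z$ replaced by $Z\cap\{|\vx-\vx_0|\le C\rho\}$, and
\begin{equation}\label{eq:grad}
\dist(\vx_0,\partial\Omega)^{1/2}\,|\nabla P(\vx_0)|\le C\rho.
\end{equation}
The constants depend only on $\vg$.
\end{lem}

\begin{proof}
\emph{Step 1: removing the boundary.}
We define a polynomial map $\Gamma:[-1,1]^d\times[-1,1]^{d-s}\to\Omega$, in variables $\vu=(u_1,\dots,u_d)$ and $\vv=(v_{s+1},\dots,v_d)$, with $\Gamma(0,0)=\vx_0$.
Let $\chi(t)=3t-4t^3$. It maps both $[-1,1]$ and $[-1/2,1/2]$ onto $[-1,1]$.
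For $i\le s$, choose $a_i\in[-1/2,1/2]$ with $\chi(a_i)=x_{0i}$.
For $i>s$, we may assume by reflection that $x_{0i}=1-\ell_i$ with $0\le\ell_i\le1$. Set
\[
\Gamma_i=\chi(a_i+u_i/2)\quad(i\le s),\qquad
\Gamma_i=1-\ell_i(1+v_i/2)-u_i^2/2\quad(i>s).
\]
Choose a constant $C_0\ge1$ so that $\tilde P=(P\circ\Gamma-P(\vx_0))/C_0$ always has $\|\tilde P\|\le1$.

\emph{Step 2: choosing the scale.}
Write $\tilde P=P_0+P_2$, where $P_0$ collects the terms of total degree at most one in $\vu$.
Since $P$ is affine in each of $x_{s+1},\dots,x_d$, the polynomial $P_0$ is multi-affine in $(\vu,\vv)$.
For $0<\rho\le1$,
\[
N(\rho):=\|P_0(\rho\vu,\vv)\|=G_0+G_1\rho,\qquad\|P_2(\rho\vu,\vv)\|\le\rho^2,
\]
where $G_0,G_1\ge0$ and $G_0+G_1\le1$.
Take $\theta$ from Lemma \ref{lem:multi}, and put $\rho_0=\{\theta\delta_1/(2C_0)\}^{1/2}$.
Let $\rho$ be the least number in $[\rho_0,1]$ with $\theta N(\rho)\le\rho^2$. It exists because $\theta N(1)\le1$.
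Let $\nu$ be the image under $\Gamma$ of the uniform probability on $[-\rho,\rho]^d\times[-1,1]^{d-s}$.
We claim that
\begin{equation}\label{eq:avg}
\int_ZQ^2\dif\nu\ge c\min(1,\delta_2/\rho^2)\,Q(\vx_0)^2.
\end{equation}
If $\rho=\rho_0$, then $|\tilde P|\le N(\rho)+\rho^2\le2\rho^2/\theta=\delta_1/C_0$ on this box.
So $\nu(Z)=1$, and \eqref{eq:avg} follows from the equivalence of norms on polynomials of bounded degree.
If $\rho>\rho_0$, then $\theta N(\rho)=\rho^2$.
In this case Lemma \ref{lem:multi} applies to $\tilde P(\rho\vu,\vv)/N(\rho)$ and $Q(\Gamma(\rho\vu,\vv))$. Taking $\delta=\min\{1,\delta_2/(C_0N(\rho))\}$ gives \eqref{eq:avg}.

\emph{Step 3: comparing $\nu$ with $\zeta_\alpha$.}
Both are product measures, so we compare the marginals.
Since $\chi(\sin t)=\sin3t$, the map $\chi$ preserves the arcsine law.
The uniform law on an interval of length $\rho$ is at most $\pi/\rho$ times the arcsine law.
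Hence, for $i\le s$, the $i$th marginal of $\nu$ is also at most $\pi/\rho$ times the arcsine law.

For $i>s$, put $t=1-x_i$. Under $\zeta_\alpha$, its density is at least $c\alpha t^{\alpha-1}$.
Under $\nu$, it is the sum of a uniform variable on $[\ell_i/2,3\ell_i/2]$ and an independent variable with density $1/(\rho\sqrt{2y})$ on $(0,\rho^2/2)$.
If $\ell_i\ge\rho^2$, the sum lies in $[\ell_i/2,2\ell_i]$ and has density at most $1/\ell_i$.
If $\ell_i<\rho^2$, the sum lies in $[0,2\rho^2]$.
Its density is then at most $1/(\rho\sqrt t)$ for $t\ge3\ell_i$, and at most $\sqrt{2t}/(\rho\ell_i)\le C/(\rho\sqrt t)$ for $t<3\ell_i$.
Because $\alpha\le1/2$, in every case the density is at most $C\rho^{-2\alpha}t^{\alpha-1}$.
Therefore
\[
\zeta_\alpha\ge c\rho^s(\alpha\rho^{2\alpha})^{d-s}\,\nu,
\]
and \eqref{eq:key} follows from \eqref{eq:avg}.

Finally, let $s=d$. Then $\nu$ is supported within distance $C\rho$ of $\vx_0$.
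Moreover $|\nabla\tilde P(0)|\le G_1\le\rho/\theta$ and $|\chi'(a_i)|\ge3(1-x_{0i}^2)^{1/2}$. The chain rule gives \eqref{eq:grad}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:rate}}

\begin{proof}
\emph{The matrix inequality.}
For each $t_0$ with $|t_0|\le2r_1R$, there is a sign $\sigma$ such that
\begin{equation}\label{eq:weight}
w(t)\ge c\,w(t_0)\qquad\text{whenever}\quad-R/S\le\sigma(t-t_0)\le R/T.
\end{equation}
For the log link, take $\sigma=1$.
For a binary link, $R/S\le R/T=1$, so \eqref{eq:weight} is clear for bounded $t_0$.
For large $|t_0|$, let $\sigma$ point towards the origin. The weight increases in that direction. In the other direction, use $|(\ln w)'(t)|\le CS/R$ for $|t|\le2r_1R+1$.

Fix $M\in\mathcal M_R$ and $Q\in V$, and let $\vx_0$ maximize $w(\eta)Q^2$ on $\Omega$.
Take $\sigma$ for $t_0=\eta(\vx_0)$.
Apply Lemma \ref{lem:key} with $P=\sigma\eta/(2r_1R)$, $\delta_1=c/S$ and $\delta_2=c/T$.
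By \eqref{eq:weight}, $w(\eta)\ge cw(t_0)$ on $Z$. Hence, for some $\rho\in[cS^{-1/2},1]$ and all $\alpha\in(0,1/2]$,
\begin{equation}\label{eq:main}
\int w(\eta)Q^2\dif\zeta_\alpha\ge c\rho^s(\alpha\rho^{2\alpha})^{d-s}\min\Big(1,\frac1{T\rho^2}\Big)\max_\Omega w(\eta)Q^2.
\end{equation}

Suppose first that $s\ge2$ or $T\rho^2\le1$.
Since $T\le S$, we have $\rho^s\min(1,1/(T\rho^2))\ge cS^{-s/2}$.
Take $\alpha=1/R$ for the complementary log-log link and $\alpha=1/(2\ln R)$ for the other links.
Then $\alpha\rho^{2\alpha}\ge c/\ln S$, and the factor in \eqref{eq:main} is at least $cS^{-s/2}(\ln S)^{s-d}$.

In the remaining case, $s\le1$ and $T\rho^2>1$.
Take $\alpha=1/(2d)$. The factor is then at least $c\rho^{s+1}/(T\rho^2)\ge c/T$.

For any design $\xi$, we have $\int w(\eta)Q^2\dif\xi\le\max_\Omega w(\eta)Q^2$. This proves \eqref{eq:loewner}.
The criterion $\Phi_p$ is decreasing in the Loewner order and homogeneous of degree $-1$ in the information matrix. So the lower bound in \eqref{eq:rate} follows.

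\emph{The upper bound.}
We may assume that $R$ is large. Define
\[
K_M(\vx)=\sup_{0\ne Q\in V}\frac{w(\eta(\vx))Q(\vx)^2}{\max_\Omega w(\eta)Q^2}.
\]
By \eqref{eq:kw}, $\mI(\xi,M)\preceq l(\int K_M\dif\xi)\,\mI(\xi_M,M)$. Therefore
\begin{equation}\label{eq:lev}
\eff_p(\xi,M)\le l\int K_M\dif\xi.
\end{equation}
Let $k$ be the largest degree in $\vg$. We use the fact that a polynomial of degree at most $k$ is bounded at $\vu$ by $C(1+|\vu|)^k$ times its maximum on the unit ball.
Let $a>0$ be so small that all the models below belong to $\mathcal M_R$.

For a binary link, take $\eta=aR(x_1-z)$ with $|z|\le1/2$.
The weight is at least $c$ where $|x_1-z|\le1/R$. Hence
\[
K_M(\vx)\le C(1+R|x_1-z|)^{2k}e^{-aR|x_1-z|}.
\]
Averaging \eqref{eq:lev} over $z$ gives $E_p(R)\le C/R=C/T$. For the log link, $E_p(R)\le1/T$ is trivial.

Now let $s\ge1$, and put $y=\sum_{i\le s}(x_i-z_i)^2$ with $\vz\in[-1/2,1/2]^s$.
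Take $\eta=-aRy$ for the logit and log links, and $\eta=aR(1+y)$ for the other two.
Put $S'=Re^{aR}$ for the complementary log-log link, and $S'=S$ otherwise.
By Table \ref{tab:links}, the weight divided by its value at $y=0$ is at most $Ce^{-cS'y}$, and it is at least $c$ where $y\le1/S'$. Hence
\[
K_M(\vx)\le C(1+S'y)^ke^{-cS'y}.
\]
Averaging \eqref{eq:lev} over $\vz$ gives $E_p(R)\le C(S')^{-s/2}$.
\end{proof}

We verify the two further claims made after Theorem \ref{thm:rate} for the logit and log links.
For $\eta=-aRy$ with $y=\sum_{i\le d}(1-x_i)$, the same argument gives $K_M\le C(1+Ry)^{2k}e^{-aRy}$. By \eqref{eq:lev}, the uniform design has efficiency $O(R^{-d})$ at this model.
Next suppose that $x_{s+1}\cdots x_d$ is an entry of $\vg$. Take
\[
\eta=-aR\sum_{i\le s}(x_i-z_i)^2-\sum_{i>s}\lambda_i(1-x_i),\qquad Q=\prod_{i>s}\lambda_i(1-x_i),
\]
where each $\lambda_i$ is a power of two in $[1,aR]$.
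Then $\max_\Omega w(\eta)Q^2\ge c$ and $w(\eta)\le e^\eta$.
The sum of $(\lambda t)^2e^{-\lambda t}$ over powers of two $\lambda$ is bounded uniformly in $t\ge0$.
So the average of $w(\eta(\vx))Q(\vx)^2$ over $\vz$ and the $\lambda_i$ is at most $CR^{-s/2}(\ln R)^{s-d}$ for every $\vx$.
Together with $E_p(R)\le C/T$, this shows that no design satisfies \eqref{eq:loewner} with a factor of larger order.

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:mm}}

\begin{proof}
Let $\xi'$ be the Mm-$\Phi_p$ design. For every design $\xi$,
\[
\max_{M\in\mathcal M'}\frac1{\eff_p(\xi',M)}\le\lse(\xi',\mathcal M')\le\lse(\xi,\mathcal M')\le\sup_{M\in\mathcal M_R}\frac1{\eff_p(\xi,M)}+\ln m.
\]
So the left side is at most $1/E_p(R)+\ln m$.
Here $\ln m=O(\ln R)$, while $1/E_p(R)\ge cR^{1/2}$ by Theorem \ref{thm:rate}.
Rounding $\vbeta$ to the grid changes $\eta$ by $O(R^{-2})$, and hence changes $\ln w(\eta)$ by $O(R^{-1})$, uniformly on $\Omega$.
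It therefore changes every efficiency by a factor $1+O(R^{-1})$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:first}}

\begin{proof}
Here $l=d+1$. Put $m_k=\int t^kw(t)\dif t$.

\emph{Step 1: a design.}
Let $\xi_{\rm e}$ be uniform on the edges. Their total length is $d2^d$.
Let $\xi_{\rm v}$ be uniform on the vertices.
Let $\xi'$ be the average, over the edges, of the design \eqref{eq:design} for one factor and $s=0$.
For $0<\epsilon<1/2$, put
\[
\xi=(1-2\epsilon)\xi_{\rm e}+\epsilon\xi_{\rm v}+\epsilon\xi'.
\]
For affine $Q$, the function $Q^2$ is convex, and the extreme points of each polytope $\Omega\cap\{\eta=t\}$ lie on edges.
So $w(\eta)Q^2$ attains its maximum on an edge.
Theorem \ref{thm:rate}, applied to that edge, gives
\begin{equation}\label{eq:edge}
\mI(\xi,M)\succeq(c\epsilon/R)\,\mI(\xi_M,M)\qquad(M\in\mathcal M_R),
\end{equation}
because $T+\ln S\le CR$ for all three links.
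We show that every sequence $M\in\mathcal M_R$ satisfies
\begin{equation}\label{eq:firstlow}
\liminf R\,\eff_0(\xi,M)\ge(1-2\epsilon)\kappa_h2^{-d}.
\end{equation}
We may pass to subsequences.

Suppose that $w(\eta)\ge c\max_\Omega w(\eta)$ at some vertex.
Testing with $Q=1$ shows that the largest eigenvalue of $\mI(\xi_M,M)^{-1}\mI(\xi,M)$ is at least $c\epsilon$.
With \eqref{eq:edge}, this gives $\eff_0(\xi,M)\ge c\epsilon R^{-d/(d+1)}$, and \eqref{eq:firstlow} holds.
Otherwise we may assume that $w(\eta)=o(\max_\Omega w(\eta))$ at every vertex.
Then the minimum $\tau$ of $|\eta|$ over the vertices tends to infinity.
Moreover $\eta$ changes sign on $\Omega$, since $w$ is monotone in its tails.

\emph{Step 2: the surface $\eta=0$ avoids the vertices.}
The section $\Sigma=\Omega\cap\{\eta=0\}$ is a polytope of dimension $d-1$.
For each edge $e$ that meets $\Sigma$ and each $|t|\le\tau$, let $\vx_e(t)$ be the point of $e$ where $\eta=t$.
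The points $\vx_e(0)$ are the vertices of $\Sigma$.

Fix one such edge $e_0$.
The affine functions that are constant along $e_0$ form a $d$-dimensional space, which restricts bijectively to the affine functions on $\Sigma$.
Let $(\lambda_e)$ be a D-optimal design for this linear model on the vertices of $\Sigma$.
Choose a basis $\va=(1,a_2,\dots,a_d)^\top$ of the space that is orthonormal for this design.
By the Kiefer--Wolfowitz theorem and convexity, $|\va|^2\le d$ on $\Sigma$, with equality at $\vx_e(0)$ when $\lambda_e>0$.
Orthonormality gives $\lambda_e|\va(\vx_e(0))|^2\le1$. Hence $\lambda_e\le1/d$.

Let $\vx\in\Omega$ and $t=\eta(\vx)\ne0$.
The segment from $\vx$ to $\vx_{e_0}(-\tau\operatorname{sign}t)$ meets $\Sigma$ at a point $\vx'$, and
\[
\va(\vx)=\va(\vx')+\frac{|t|}\tau\{\va(\vx')-\va(\vx_{e_0}(0))\}.
\]
Put $\vx'=\vx$ if $t=0$. In all cases $|\va(\vx)-\va(\vx')|\le C|t|/\tau$.
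In particular $\va(\vx_e(\tau))$ is bounded. Since $\va(\vx_e(t))$ is affine in $t$, it follows that $|\va(\vx_e(t))-\va(\vx_e(0))|\le C|t|/\tau$.

We compute information matrices in the basis $(\va,\eta)$.
Because $(1+t^2)w(t)$ is bounded, their entries are bounded, and they change by $O(1/\tau)$ when $\va(\vx)$ is replaced by $\va(\vx')$.
Make this replacement for $\xi_M$. Let $\nu$ be the distribution of $\eta$ under $\xi_M$, with weighted moments $\mu_k$.
The block for $(1,\eta)$ has determinant $\mu_0\mu_2-\mu_1^2$.
The block for $(a_2,\dots,a_d)$ has trace at most $(d-1)\mu_0$, and hence determinant at most $\mu_0^{d-1}$.
Fischer's inequality yields
\[
|\mI(\xi_M,M)|\le\sup_\nu\Delta(\nu)+o(1).
\]
On the other hand, each slope is at most $R$ in absolute value, and $1\ge d\lambda_e$. So
\[
\mI(\xi_{\rm e},M)\succeq\frac1{d2^dR}\sum_ed\lambda_e\int_{-\tau}^\tau w(t)
\begin{pmatrix}\va(\vx_e(t))\\t\end{pmatrix}\begin{pmatrix}\va(\vx_e(t))\\t\end{pmatrix}^{\!\top}\dif t
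=\frac{\mJ+o(1)}{2^dR}.
\]
By orthonormality, $\mJ$ is a fixed matrix with determinant $m_0^{d-1}(m_0m_2-m_1^2)$.
This proves \eqref{eq:firstlow}. Since $\epsilon$ is arbitrary, $\liminf RE_0(R)\ge\kappa_h2^{-d}$.

\emph{Step 3: the upper bound.}
Let $\xi_R$ be any designs. Pass to a subsequence along which $\xi_R\to\xi_\infty$ weakly and $R\inf_{M\in\mathcal M_R}\eff_0(\xi_R,M)\to\lambda$.
Fix a vertex $\vv$. Put $y_j=|x_j-v_j|$ and $y=y_1+\dots+y_d$. These functions are affine on $\Omega$.
For $0<t<2$, the model $M_t$ with $\eta=R(y-t)$ belongs to $\mathcal M_R$. We use the basis
\[
b_j=\frac{y_j-(y-t)/d}t\quad(j=1,\dots,d),\qquad b_{d+1}=\eta-m_1/m_0.
\]
Let $\nu$ be a compactly supported probability measure.
Put mass $1/d$ on each of the $d$ edges at $\vv$, distributed so that $\eta$ has law $\nu$.
The determinant of this design tends to $d^{-d}\Delta(\nu)$.
Hence the locally optimal determinant is at least $d^{-d}\sup\Delta-o(1)$, uniformly for $t$ in compact subsets of $(0,2)$.

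Let $\pi_1,\dots,\pi_d$ be positive numbers with sum one. Put $G(\pi)=\prod_j(d\pi_j)^{1/l}$ and $\bar m_2=m_2-m_1^2/m_0$.
We apply the inequality
\begin{equation}\label{eq:amgm}
|\mI|^{1/l}\le|\mJ|^{1/l}\,\tr(\mJ^{-1}\mI)/l\qquad(\mI\succeq0,\ \mJ\succ0)
\end{equation}
with $\mJ=\operatorname{diag}(m_0\pi_1,\dots,m_0\pi_d,\bar m_2)$. It gives
\[
\eff_0(\xi_R,M_t)\le(\kappa_h+o(1))\frac{G(\pi)}l\int w(\eta)\Big(\sum_{j\le d}\frac{b_j^2}{m_0\pi_j}+\frac{b_{d+1}^2}{\bar m_2}\Big)\dif\xi_R.
\]
Multiply by $R\varphi(t)$, where $\varphi\ge0$ is continuous with compact support in $(0,2)$, and integrate over $t$.
After the substitution $t=y-\eta/R$, the integral over $t$ on the right converges uniformly in $\vx$. We obtain
\begin{equation}\label{eq:dual}
\lambda\int\varphi(t)\dif t\le\kappa_h\frac{G(\pi)}l\int\varphi(y)\Big(1+\sum_{j\le d}\frac{y_j^2}{\pi_jy^2}\Big)\dif\xi_\infty.
\end{equation}
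Take $\pi_j=1/d$. The last bracket is then at most $l$, with equality only on the edges at $\vv$.
Let $\varphi$ increase to the indicator of $(0,2)$, and sum over the $2^d$ vertices.
Two vertices that are both at $\ell_1$-distance less than 2 from one point are adjacent, and the graph of the cube has no triangles.
So each point of $\Omega$ is counted at most twice, and $2^{d+1}\lambda\le2\kappa_h$.
This proves the formula for $E_0(R)$.

\emph{Step 4: the limit.}
If the $\xi_R$ are asymptotically maximin, then $\lambda=\kappa_h2^{-d}$, and equality holds in the summed inequality.
So $\xi_\infty$ is carried by the open edges.
For each vertex, \eqref{eq:dual} says that the distribution of $y$ on $(0,2)$ dominates $2^{-d}$ times Lebesgue measure.
The masses of these $2^d$ distributions add up to at most two, so each of them equals that measure.
Thus $\xi_\infty$ has densities $2^{-d}f_j(t)$ on the $d$ edges at $\vv$, where $\sum_jf_j=1$.
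Now \eqref{eq:dual} gives, for almost every $t$,
\[
1\le G(\pi)\Big(1+\sum_jf_j(t)/\pi_j\Big)\Big/l.
\]
This holds for all rational $\pi$ at once, and hence for all $\pi$.
Take $\pi_j=(1-\epsilon)f_j(t)+\epsilon/d$ and let $\epsilon\to0$. We get $\prod_j(d\,f_j(t))\ge1$, which forces $f_j(t)=1/d$ for all $j$.
Hence $\xi_\infty=\xi_{\rm e}$.

The design in Step 1 does not depend on the link. For a set of links, it remains only to apply Steps 3 and 4 to the link with the smallest $\kappa_h$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:second}}

\begin{proof}
If $\mA$, or $(a,\mA)$, is feasible in the definition of $\psi(\vz)$, then $1-\epsilon$ times it is feasible at all points within distance $c\epsilon$ of $\vz$.
Hence $\psi$ is continuous. It is positive, since small multiples of the identity are feasible.

\emph{Step 1: peak sequences.}
Call a sequence of models a \emph{peak sequence} if
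\[
\eta_R=b_R-R\,q_{\mA_R,\vz_R},\qquad\mA_R\to\mA_0\succ0,
\]
the points $\vz_R$ stay in a compact subset of the interior of $\Omega$, and $b_R$ behaves as follows.
For the logit link, $b_R\to b\in[-\infty,\infty)$. For the probit link, $-b_R/R\to a>0$. For the log link, $b_R$ is unrestricted.
Put $b=-\infty$ for the probit and log links.
Put $\mA=a\mA_0$ for the probit link, and $\mA=\mA_0$ for the other two.

Use the variable $\vu=(S\mA)^{1/2}(\vx-\vz_R)$.
By Table \ref{tab:links}, $W^{(R)}(\vu)=w(\eta_R)/w(b_R)$ converges locally uniformly to $W_b$, and it is at most $Ce^{-c|\vu|^2}$ on $\reals^d$.
The space $V$ is invariant under affine changes of variable.
So D-efficiencies can be computed with the weight $W^{(R)}$ and the basis $\vg(\vu)$.
The matrices $W^{(R)}\vg\vg^\top$ converge uniformly on $\reals^d$, and the image of $\Omega$ eventually contains any given ball.
Consequently,
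\begin{equation}\label{eq:local}
\text{the locally optimal determinant in these coordinates tends to }D_b.
\end{equation}

\emph{Step 2: the upper bound.}
Let $\xi_R\to\xi_\infty$ weakly and $S^{d/2}\inf_{M\in\mathcal M_R}\eff_0(\xi_R,M)\to\lambda$ along a subsequence.
Fix an interior point $\vz_0$.
Let $\mA_0$, or $(a,\mA_0)$, be $1-\epsilon$ times a maximizer in the definition of $\psi(\vz_0)$.
Take $b_R=-aR$ for the probit link and $b_R=0$ for the log link.
For the logit link, take $b_R=b$ if $b$ is finite, and $b_R=-\sqrt R$ if $b=-\infty$.
For large $R$, the models with $\eta=b_R-Rq_{\mA_0,\vz}$ belong to $\mathcal M_R$ for all $\vz$ in a small ball $U$ around $\vz_0$. For the logit and log links this uses $r_1>r_2+\dots+r_l$.
By \eqref{eq:amgm} with $\mJ=\mJ_b$ and by \eqref{eq:local}, the efficiency of $\xi_R$ at such a model is at most
\[
(\gamma(b)+o(1))\int K_R\big((S\mA)^{1/2}(\vx-\vz)\big)\dif\xi_R(\vx),\qquad K_R=W^{(R)}\vg^\top\mJ_b^{-1}\vg/l,
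\]
uniformly in $\vz\in U$.
The functions $K_R$ do not depend on $\vz$, have a common Gaussian bound, and satisfy $\int K_R\to1$.
Multiply by $S^{d/2}|\mA|^{1/2}\varphi(\vz)$, where $\varphi\ge0$ is continuous and supported in $U$, and integrate over $\vz$.
In the limit,
\[
\lambda|\mA|^{1/2}\int\varphi\dif\vz\le\gamma(b)\int\varphi\dif\xi_\infty.
\]
Take the infimum over $b$ for the logit link.
Since $\epsilon$ and $\vz_0$ are arbitrary and $\psi$ is continuous, a partition of unity gives
\begin{equation}\label{eq:dom}
\lambda\,\psi(\vz)\dif\vz\le\gamma_h\,\xi_\infty\qquad\text{as measures on }\Omega.
\end{equation}
In particular, $\lambda\int\psi\le\gamma_h$. By Theorem \ref{thm:rate}, a positive $\lambda$ is attainable, so $\gamma_h>0$.
If $\lambda\int\psi=\gamma_h$, the two sides of \eqref{eq:dom} have the same mass, and $\xi_\infty$ has density $\psi/\int\psi$.
It remains to show that $\liminf S^{d/2}E_0(R)\ge\gamma_h/\int\psi$.

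\emph{Step 3: only peak sequences are critical.}
Let $\zeta$ be the design with density proportional to $\prod_i(1-x_i^2)^{-1/4}$. Put
\[
\xi=(1-\epsilon)\frac{\psi(\vx)\dif\vx}{\int\psi}+\epsilon\zeta.
\]
Let $M_R\in\mathcal M_R$ be a sequence with $S^{d/2}\eff_0(\xi,M_R)\to\lambda<\infty$.
We show that it has a peak subsequence. For the logit and probit links we are free to change the sign of $\eta_R$, since $w$ is even.
Constants may now depend on $\epsilon$ and $\lambda$.

The D-efficiency is at least the smallest eigenvalue of $\mI(\xi_{M_R},M_R)^{-1}\mI(\xi,M_R)$.
So there are $Q_R\in V$ and maximizers $\vx_R$ of $w(\eta_R)Q_R^2$ such that
\begin{equation}\label{eq:small}
Q_R(\vx_R)=1,\qquad\int w(\eta_R)Q_R^2\dif\xi\le CS^{-d/2}w(t_R),\qquad t_R=\eta_R(\vx_R).
\end{equation}
The density of $\zeta$ with respect to the product arcsine law is at least $c\dist(\vx,\partial\Omega)^{-1/4}$.
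Apply Lemma \ref{lem:key} as in \eqref{eq:main}, using its localized form for $s=d$. With \eqref{eq:small}, this gives
\[
\{\dist(\vx_R,\partial\Omega)+\rho\}^{-1/4}\,\rho^d\min\Big(1,\frac1{T\rho^2}\Big)\le CS^{-d/2},\qquad cS^{-1/2}\le\rho\le1.
\]
It follows that $\rho\le CS^{-1/2}$.
For the log link this is immediate.
For the logit link it follows from $\rho^{d-2}/R\le CR^{-d/2}$ and $d\ge3$.
For the probit link, $R\rho^2\ge1$ would make the left side at least $cR^{-d/2}$, because $d\ge2$, whereas the right side is $CR^{-d}$. So $R\rho^2<1$, and then $\rho^d\le CS^{-d/2}$.

The same inequality now shows that $\vx_R$ stays away from $\partial\Omega$.
By \eqref{eq:grad}, $|\nabla\eta_R(\vx_R)|\le CRS^{-1/2}$.
Hence the quadratic polynomials
\[
P_R(\vu)=(S/R)\{\eta_R(\vx_R+S^{-1/2}\vu)-t_R\}
\]
have bounded coefficients. Along a subsequence they converge to a polynomial $P$.

For the logit and probit links, choose the sign of $\eta_R$ so that $t_R\le0$.
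Along a further subsequence, $w(\eta_R(\vx_R+S^{-1/2}\vu))/w(t_R)$ converges locally uniformly to $\omega(P(\vu))$, where
\begin{itemize}
\item $\omega(y)=w(t+y)/w(t)$ for the logit link with $t_R\to t\in\reals$;
\item $\omega(y)=e^y$ for the logit link with $t_R\to-\infty$, and for the log link;
\item $\omega(y)=e^{ay}$ for the probit link with $-t_R/R\to a\ge0$.
\end{itemize}
Since $\vx_R$ is a maximizer and $\omega>0$, the polynomials $Q_R(\vx_R+S^{-1/2}\vu)$ are locally bounded.
We may assume that they converge to some $Q$, and $Q(0)=1$.
The density of $\xi$ is bounded below, so \eqref{eq:small} and Fatou's lemma give
\begin{equation}\label{eq:finite}
\int_{\reals^d}\omega(P(\vu))Q(\vu)^2\dif\vu<\infty.
\end{equation}

We claim that the quadratic part of $P$ is definite.
If it is not, an affine change of variables puts $P$ in one of three forms.
\begin{enumerate}
\item $P$ does not depend on $u_1$. Then the integral over $u_1$ in \eqref{eq:finite} diverges for almost all values of the other variables.
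\item $P=u_1+P_1(u_2,\dots,u_d)$. Replace $u_1$ by the variable $y=P$. If $d\ge2$, the integral over $u_2$ diverges. If $d=1$, the link is log, and $\int e^yQ^2\dif y=\infty$.
\item $P=u_1u_2+P_1(u_3,\dots,u_d)$. Replace $u_2$ by $y=P$, with Jacobian $1/|u_1|$. For almost all values of the other variables, $Q$ becomes a nonzero Laurent polynomial in $u_1$. Its square is not integrable with respect to ${\rm d}u_1/|u_1|$.
\end{enumerate}
Each case contradicts \eqref{eq:finite}, so the claim holds.

When $\omega$ is exponential, \eqref{eq:finite} also forces the quadratic part to be negative definite, and it forces $a>0$ for the probit link.
For the logit link with $t$ finite, a change of sign of $\eta_R$ makes the quadratic part negative definite.
Completing the square gives $\eta_R=b_R-Rq_{\mA_R,\vz_R}$, where
\[
\mA_R\to\mA_0\succ0,\qquad\vz_R=\vx_R+O(S^{-1/2}),\qquad b_R=t_R+O(R/S).
\]
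This is a peak sequence.

\emph{Step 4: the efficiency along a peak sequence.}
We may assume that $\vz_R\to\vz$.
The coefficient bounds pass to the limit, so $|\mA|^{1/2}\le\psi(\vz)$.
Work in the coordinates of Step 1.
By dominated convergence, $S^{d/2}$ times the information matrix of the density $\psi/\int\psi$ converges to $\psi(\vz)|\mA|^{-1/2}\mJ_b/\int\psi$.
Together with \eqref{eq:local}, this gives
\[
\lambda\ge(1-\epsilon)\frac{\psi(\vz)}{|\mA|^{1/2}}\cdot\frac{\gamma(b)}{\int\psi}\ge(1-\epsilon)\frac{\gamma_h}{\int\psi}.
\]
The sequence $M_R$ and the number $\epsilon$ were arbitrary, so $\liminf S^{d/2}E_0(R)\ge\gamma_h/\int\psi$.
\end{proof}

\end{document}
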